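\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\subopt}{\mathsf{subopt}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Cs}{C_{\mathsf{S}}}
\newcommand{\CDS}{C_{\mathsf{DS}}}
\newcommand{\epsRP}{\epsilon_{\mathsf{RP}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hd}{\widehat{d}}
\allowdisplaybreaks

\begin{document}

\title{Truncating the Likelihood Ratio in Offline Multi-Agent RL:\\ A Short Proof for Low Interaction Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{zhan}: a decentralized regularized actor-critic learns an approximate equilibrium from offline data in Markov games with decoupled transitions and rewards of interaction rank $K$. The original proof constructs a canonical decomposition of the reward and controls the error of each component. We instead truncate the likelihood ratio and apply Cauchy--Schwarz. One convexity inequality for the actor and one telescoping identity for the critic then give the theorem, with the original algorithm, assumptions and parameters. The proof also permits weaker regularization, which lowers the sample complexity for accuracy $\varepsilon$ from order $\varepsilon^{-(3K+2)}$ to $\varepsilon^{-(K+2)}$.
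\end{abstract}

\section{Introduction}

In offline multi-agent reinforcement learning (MARL), a model is fitted under one joint policy and evaluated under others. Likelihood ratios multiply across agents, so the coverage coefficients in general guarantees \citep{cui,zhang} can be exponential in the number of agents $N$.

\citet{zhan} avoided this cost for rewards of low \emph{interaction rank} (IR), which are sums of terms involving at most $K$ agents each. Their main theorem (their Theorem~3) shows that the decentralized algorithm \texttt{DR-AC} has sample complexity polynomial in $N$ for fixed $K$. Since then, \citet{wang} have studied how to select the rank from data. \citet{chen} have analyzed KL-regularized contextual games without rank structure, with bounds exponential in $N$ at a fixed regularization strength. As far as we know, the original proof of the main theorem is still the only one. It uses twelve lemmas and is centered on recovering the individual terms of the reward from a regression on their sum. We therefore ask:
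\begin{center}
\textit{Can the guarantee be proved without recovering the terms of the reward?}
\end{center}

It can. A low-IR function is orthogonal to the high-order part of a product likelihood ratio, so that part can be discarded (Section~\ref{sec:ir}). We apply this first to contextual games (Section~\ref{sec:cg}) and then to Markov games (Section~\ref{sec:mg}). Table~\ref{tab} lists what changes in the proof. Our Theorems~\ref{thm:ds}, \ref{thm:cg} and \ref{thm:mg} imply the theorems with the same numbers in \citet{zhan}. The main one, Theorem~\ref{thm:mg}, does not depend on the other two. It uses three short lemmas, all proved here.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|p{3.3cm}|p{5.7cm}|p{5.7cm}|}
\hline
\textbf{Step} & \textbf{\citet{zhan}} & \textbf{This work}\\ \hline
Reward error under distribution shift & Standardize the sub-functions by induction, align them by symmetrization, transfer each one & Truncate the likelihood ratio and apply Cauchy--Schwarz\\ \hline
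$\chi^2$-divergence of the iterates & $TH/\lambda$, by an argument separate from the regret bound & $H/\lambda$, from the inequality that gives the regret bound\\ \hline
Value gap & Five terms, the last split again to pass from learned to true dynamics & One identity in the true dynamics, with one residual\\ \hline
Samples for accuracy $\varepsilon$ & $\varepsilon^{-(3K+2)}$ & $\varepsilon^{-(K+2)}$\\ \hline
\end{tabular}
\caption{The two proofs of the main theorem. Here $H$ is the horizon, $T$ the number of iterations and $\lambda$ the regularization weight.}
\label{tab}
\end{table}

\section{Preliminaries}

We use the model of \citet{zhan}. On infinite spaces, functions are measurable and sums are read as integrals. We write $\chi^2(q,p)=\E_p[(q/p-1)^2]$, which is infinite unless $q\ll p$, and $\TV(q,p)=\frac12\|q-p\|_1$.

\paragraph{Markov games with decoupled transitions.} There are $N$ agents and $H$ steps. An episode begins with a public context $c\sim\rho$ and fixed local states. Let $z_j=(s_j,a_j)$ be the local state and action of agent $j$, and let $z=(z_1,\dots,z_N)$. At step $h$, agent $i$ receives a random reward in $[0,1]$ with mean $r^\star_{i,h}(c,z)$ and moves according to $P^\star_{i,h}(\cdot|c,z_i)$.

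\paragraph{Policies and values.} A local policy $\mu_i$ specifies action distributions $\mu_{i,h}(c,s_i)$. Under a product of local policies, the agents' trajectories are independent given $c$. We write $d_h^{\mu_i}(\cdot|c)$ for the law of $z_i$ at step $h$, and $d_h^{\mu_i}(s|c)$ for its state marginal. The expectation over $c$ and agent $i$'s trajectory is $\E_{\mu_i}$. The expected total reward of agent $i$ under a joint policy $\pi$ is $J_i(\pi)$.

\paragraph{Offline equilibrium learning.} A joint policy $\pi$ is an $\varepsilon$-approximate coarse correlated equilibrium (CCE) when, for every $i$,
\[
\Gap_i(\pi):=\sup_{\mu_i}J_i(\mu_i\times\pi_{-i})-J_i(\pi)\le\varepsilon .
\]
The data come from local behavior policies $\nu_i$. For $C\ge1$, the covered policies and the off-support bias are
\begin{align*}
\Pi_i(C)&:=\big\{\mu_i:\ \E_{\mu_i}\big[\chi^2(\mu_{i,h}(c,s_{i,h}),\nu_{i,h}(c,s_{i,h}))\big]\le C\text{ for all }h\big\},\\
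\subopt_i(C,\pi)&:=\sup_{\mu_i}J_i(\mu_i\times\pi_{-i})-\sup_{\mu_i\in\Pi_i(C)}J_i(\mu_i\times\pi_{-i}).
\end{align*}
The algorithms output the uniform mixture $\hpi$ of product policies $\pi^1,\dots,\pi^T$, with the index drawn once per episode. By definition,
\begin{equation}\label{eq:goal}
\Gap_i(\hpi)-\subopt_i(C,\hpi)=\sup_{\mu_i\in\Pi_i(C)}\frac1T\sum_{t=1}^T\big[J_i(\mu_i\times\pi^t_{-i})-J_i(\pi^t)\big].
\end{equation}
Our task is to bound the right side, which is always at most $H$.

\section{Low Interaction Rank Truncates the Likelihood Ratio}\label{sec:ir}

\begin{definition}[Interaction Rank]
A bounded function $f(x,y_1,\dots,y_W)$ is $K$-IR if $f=\sum_{|S|<K}g_S(x,y_S)$ for some functions $g_S$, where $S\subseteq[W]$ and $y_S=(y_j)_{j\in S}$.\footnote{Integrability is not an issue on infinite spaces, since the $g_S$ can be taken bounded. Indeed, let $F_j$ freeze $y_j$ at a fixed value and expand $f=\prod_j(F_j+(I-F_j))f$. Terms with at least $K$ factors $I-F_j$ vanish.}
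\end{definition}

A difference of $K$-IR functions is $K$-IR, so the definition applies to the error of a fitted reward. Values are expectations, so we only need the \emph{mean} of this error under a new distribution. In the next lemma $x$ is held fixed.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $p=\prod_{j=1}^Wp_j$ and $q=\prod_{j=1}^Wq_j$, with $\chi^2(q_j,p_j)\le B$ for all $j$. Every $K$-IR function $f(y_1,\dots,y_W)$ satisfies
\[
(\E_qf)^2\le(1+WB)^{K-1}\,\E_p[f^2].
\]
\end{lemma}

\paragraph{Relation to the low-degree method.} The proof writes $q/p=\prod_j(1+u_j)$ and drops the terms of degree $K$ or more. This device is the low-degree likelihood ratio from hypothesis testing \citep{hopkins,kwb}. In that literature $K$-IR is called coordinate degree at most $K-1$, and our computation is the product-measure case of the one in \citet[Theorem~3.5]{kunisky}. For $K=2$, the truncated ratio $1+\sum_ju_j$ is also the weight used for slate evaluation by \citet{swaminathan}.

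\paragraph{Squared error.} \citet{zhan} also bound the mean \emph{square} under a new distribution. The game results do not need this bound. We include it because it follows in a few lines from the orthogonal decomposition of \citet{hoeffding} and \citet{efron}.

\begin{theorem}\label{thm:ds}
Let $p=p(x)\prod_jp_j(y_j|x)$ and $q=q(x)\prod_jq_j(y_j|x)$, where $q(x)/p(x)$ and all $q_j/p_j$ are at most $\CDS$. Every $K$-IR function $f$ satisfies
\[
\E_q[f^2]\le(2W)^{K-1}\CDS^K\,\E_p[f^2].
\]
\end{theorem}

Taking $f$ to be the error of a fitted function gives their Theorem~1, which has the larger factor $(2W)^{2(K-1)}$. Both results of this section are proved in Appendix~\ref{app:ir}.

\section{Warm Up: The Actor in Contextual Games}\label{sec:cg}

\paragraph{The actor.} Fix a reference distribution $\nu$ on actions and put $\|v\|^2=\sum_av(a)^2/\nu(a)$. Then $\chi^2(p,\nu)=\|p-\nu\|^2$, and the associated Bregman divergence is $\|p-p'\|^2$. Given payoff vectors $Q^t$, the update of \citet{zhan} is therefore
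\begin{equation}\label{eq:actor}
p^1=\nu,\qquad p^{t+1}=\arg\min_{p}\Big\{-\langle Q^t,p\rangle+\lambda\|p-\nu\|^2+\tfrac1\eta\|p-p^t\|^2\Big\},
\end{equation}
where $p$ ranges over distributions.

\begin{lemma}[Stability and Regret]\label{lem:actor}
Let the entries of each $Q^t$ lie in $[0,H]$, and let $\lambda>0$, $\eta=\lambda/H^2$ and $T\ge H^2/\lambda^2$. Then
\begin{enumerate}
\item[(a)] $\chi^2(p^t,\nu)\le H/\lambda$ for all $t$;
\item[(b)] $\frac1T\sum_{t=1}^T\big[\langle Q^t,\mu-p^t\rangle+\lambda\chi^2(p^t,\nu)\big]\le2\lambda\chi^2(\mu,\nu)+\lambda/4$ for every distribution $\mu$.
\end{enumerate}
\end{lemma}

Part (b) is the mirror descent bound used by \citet{zhan}. Part (a) comes from the same one-step inequality, with $\nu$ as the comparator. It removes a factor $T$ from their bound on the iterates, and this accounts for the better rates below.

\paragraph{Theoretical analysis.} A contextual game has $H=1$ and no states. Given reward estimates $\hr_i$ with values in $[0,1]$, agent $i$ runs \eqref{eq:actor} at each context $c$, with $\nu=\nu_i(c)$ and $Q^t=\E_{a_{-i}\sim\pi^t_{-i}(c)}[\hr_i(c,\cdot,a_{-i})]$.

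\begin{theorem}\label{thm:cg}
Suppose that, for each $i$, $r_i^\star$ and $\hr_i$ are $K$-IR with $x=(c,a_i)$ and $y=a_{-i}$, and $\E_{c\sim\rho,a\sim\prod_j\nu_j(c)}[(r_i^\star-\hr_i)^2]\le\epsilon$. Take any positive $\lambda\ge\min\{1,(N^{K-1}\epsilon)^{1/(K+1)}\}$, $\eta=\lambda$ and $T\ge\lambda^{-2}$. Then for all $i$ and $C\ge1$,
\[
\Gap_i(\hpi)\le4C\lambda+\subopt_i(C,\hpi).
\]
\end{theorem}

Since $3K-1\ge K+1$, the choice $\lambda=((2N^2)^{K-1}\epsilon)^{1/(3K-1)}$ is allowed, and it gives Theorem~2 of \citet{zhan}. The proofs are in Appendix~\ref{app:cg}.

\section{Regularized Actor-Critic in Markov Games}\label{sec:mg}

\paragraph{Offline dataset.} For each $h$ we have $M$ i.i.d.\ samples. In each one, $c\sim\rho$, and the $z_j$ are drawn independently from
\[
m_{j,h}(s,a|c):=\sigma_{j,h}(s|c)\,\nu_{j,h}(a|c,s),
\]
where $\sigma_{j,h}$ is a state distribution. The rewards and next states are then observed.

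\paragraph{Function classes.} Agent $i$ has a finite class $\mathcal R_i$ of $[0,1]$-valued rewards and a finite class $\mathcal P_i$ of local transition kernels. Put $|\mathcal R|=\max_i|\mathcal R_i|$ and $|\mathcal P|=\max_i|\mathcal P_i|$.

\subsection{Algorithmic Framework}

The algorithm \texttt{DR-AC} of \citet{zhan} fits $\hr_{i,h}\in\mathcal R_i$ by least squares and $\hP_{i,h}\in\mathcal P_i$ by maximum likelihood. Starting from $\pi_i^1=\nu_i$, it alternates the following updates and returns the mixture $\hpi$ of $\pi^1,\dots,\pi^T$.

\paragraph{Critic update.} In the learned model $(\hr,\hP)$, take agent $i$'s expected return under $\pi^t$ from $(c,z)$ at step $h$. Average it over $z_{-i}$, drawn from its step-$h$ law given $c$ under $\pi^t$ and $\hP$. The result is $\hQ^t_{i,h}(c,z_i)\in[0,H]$.

\paragraph{Actor update.} For each $(i,h,c,s)$, obtain $\pi^{t+1}_{i,h}(c,s)$ from \eqref{eq:actor}, with $p^t=\pi^t_{i,h}(c,s)$, $\nu=\nu_{i,h}(c,s)$ and $Q^t=\hQ^t_{i,h}(c,s,\cdot)$.

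\subsection{Theoretical Analysis}

The three assumptions are those of the original theorem.

\begin{assumption}[Realizability]\label{ass:real}
$r^\star_{i,h}\in\mathcal R_i$ and $P^\star_{i,h}\in\mathcal P_i$ for all $i,h$.
\end{assumption}
\begin{assumption}[$K$-IR Reward]\label{ass:ir}
Every member of $\mathcal R_i$ is $K$-IR with $x=(c,z_i)$ and $y=z_{-i}$.
\end{assumption}
\begin{assumption}[Local State Coverage]\label{ass:cov}
$d_h^{\mu_i}(s|c)\le\Cs\,\sigma_{i,h}(s|c)$ for all $i,\mu_i,h,c,s$.
\end{assumption}

\begin{theorem}\label{thm:mg}
Under Assumptions~\ref{ass:real}--\ref{ass:cov}, let $\delta\in(0,1]$ and set
\[
\epsRP:=\frac{\log(NH|\mathcal R||\mathcal P|/\delta)}{M},\qquad\kappa:=\Cs^K(2N^2)^{K-1}\epsRP .
\]
Run \texttt{DR-AC} with any positive $\lambda\ge\min\{1,H\kappa^{1/(K+2)}\}$, with $\eta=\lambda/H^2$, and with $T\ge H^2/\lambda^2$ iterations. With probability at least $1-\delta$, for all $i$ and $C\ge1$,
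\begin{equation}\label{eq:main}
\Gap_i(\hpi)\le15\,CH\lambda+\subopt_i(C,\hpi).
\end{equation}
In particular, the choice $\lambda=(H^{3K}\kappa)^{1/(3K+2)}$ is allowed and gives
\begin{equation}\label{eq:orig}
\max_i\Gap_i(\hpi)\le\max_i\inf_{C\ge1}\Big\{15\,C\,\Cs^{\frac K{3K+2}}H^{\frac{6K+2}{3K+2}}(2N^2)^{\frac{K-1}{3K+2}}\epsRP^{\frac1{3K+2}}+\subopt_i(C,\hpi)\Big\}.
\end{equation}
\end{theorem}

\paragraph{Proof highlights.} We telescope the learned critic along agent $i$'s \emph{true} trajectory. This is the extended value difference identity of \citet[Lemma~4.2]{cai} and \citet[Lemma~1]{efroni}. It expresses the gain from a deviation through the actor's regret and the critic's Bellman residual. The regret is averaged under the same distribution that defines $\Pi_i(C)$, so Lemma~\ref{lem:actor}(b) applies directly. Lemmas~\ref{lem:trunc} and~\ref{lem:actor}(a) reduce the residual to the training errors. Appendix~\ref{app:mg} gives the full proof.

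\paragraph{Comparison with existing works.} Inequality~\eqref{eq:orig} is Theorem~3 of \citet{zhan}, at their parameters and with an explicit constant, for every $K\ge1$. The choice $\lambda=H\kappa^{1/(K+2)}$ gives more. Suppose all ratios $\mu_{i,h}/\nu_{i,h}$ are at most $C_{\mathsf{sin}}$. Then $\subopt_i(C_{\mathsf{sin}},\hpi)=0$, and $\hpi$ is an $\varepsilon$-approximate CCE once
\[
M\ge\Big(\frac{15\,C_{\mathsf{sin}}H^2}{\varepsilon}\Big)^{K+2}\Cs^K(2N^2)^{K-1}\log\frac{NH|\mathcal R||\mathcal P|}{\delta}.
\]
In their bound, the first factor is of order $H^{6K+2}(C_{\mathsf{sin}}/\varepsilon)^{3K+2}$.

\section{Conclusions}

The guarantee for \texttt{DR-AC} does not require identifying the components of a low-IR reward. It is enough that the reward error is orthogonal to the high-order terms of the likelihood ratio. The tools we used are known, and combining them gives a shorter proof and a better rate. We do not know whether the exponent $K+2$ is optimal for this algorithm.

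\appendix

\section{Proofs in Section~\ref{sec:ir}}\label{app:ir}

\subsection{Proof of Lemma~\ref{lem:trunc}}

Put $u_j=q_j/p_j-1$ and $u_S=\prod_{j\in S}u_j$, so that $q/p=\sum_{S\subseteq[W]}u_S$. Under $p$ the coordinates are independent, $\E_pu_j=0$, and $\E_p[u_S^2]\le B^{|S|}$. In particular, $u_S$ is orthogonal to any function that ignores some coordinate in $S$. Hence the $u_S$ are mutually orthogonal, and $f$ is orthogonal to $u_S$ whenever $|S|\ge K$. By Cauchy--Schwarz,
\[
(\E_qf)^2=\Big(\E_p\Big[f\sum_{|S|<K}u_S\Big]\Big)^2\le\E_p[f^2]\sum_{k<K}(WB)^k\le(1+WB)^{K-1}\E_p[f^2].\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:ds}}

Let $E_j$ average out $y_j$ under $p_j(\cdot|x)$. These operators are commuting orthogonal projections on $L^2(p)$. So the functions $f_S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_jf$ are orthogonal and sum to $f$. Each $f_S$ depends only on $(x,y_S)$. It vanishes for $|S|\ge K$, because $I-E_j$ annihilates functions that ignore $y_j$. Thus
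\[
\|f\|_{L^2(q)}\le\sum_{|S|<K}\CDS^{K/2}\|f_S\|_{L^2(p)}\le\big((1+W)^{K-1}\CDS^K\big)^{1/2}\|f\|_{L^2(p)},
\]
by the triangle inequality and Cauchy--Schwarz. Finally, $1+W\le2W$.\qed

\section{Proofs in Section~\ref{sec:cg}}\label{app:cg}

\subsection{Proof of Lemma~\ref{lem:actor}}

We may assume $\chi^2(\mu,\nu)<\infty$. The objective $F$ in \eqref{eq:actor} is a convex function plus $\frac1\eta\|p-p^t\|^2$. Its minimizer therefore satisfies $F(p^{t+1})+\frac1\eta\|\mu-p^{t+1}\|^2\le F(\mu)$, that is,
\begin{multline}\label{eq:step}
\langle Q^t,\mu-p^{t+1}\rangle+\lambda\|p^{t+1}-\nu\|^2\\
\le\lambda\|\mu-\nu\|^2+\tfrac1\eta\big(\|\mu-p^t\|^2-\|\mu-p^{t+1}\|^2-\|p^{t+1}-p^t\|^2\big).
\end{multline}
Taking $\mu=\nu$ gives $(1+\eta\lambda)\|p^{t+1}-\nu\|^2\le\|p^t-\nu\|^2+\eta H$, and (a) follows by induction. For (b), add
\[
\langle Q^t,p^{t+1}-p^t\rangle\le H\|p^{t+1}-p^t\|\le\tfrac1\eta\|p^{t+1}-p^t\|^2+\tfrac\lambda4
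\]
to \eqref{eq:step} and average over $t$. Since $p^1=\nu$, the telescoping terms contribute at most $\|\mu-\nu\|^2/(\eta T)\le\lambda\|\mu-\nu\|^2$, and $\sum_{t\le T}\|p^t-\nu\|^2\le\sum_{t\le T}\|p^{t+1}-\nu\|^2$.\qed

\subsection{Proof of Theorem~\ref{thm:cg}}

By \eqref{eq:goal} we may assume $\lambda<1$. Let $e^t(c,a_i)=\E_{a_{-i}\sim\pi^t_{-i}(c)}[r_i^\star-\hr_i]$. Lemma~\ref{lem:actor}(a) lets us apply Lemma~\ref{lem:trunc} at each $(c,a_i)$ with $B=1/\lambda$. This gives $\E_{\nu_i}[(e^t)^2]\le(N/\lambda)^{K-1}\epsilon\le\lambda^2$.

As in \citet{huang} and \citet{zhan}, we let the regularizer absorb the error. At each context, $|\langle e^t,p-\nu\rangle|\le\lambda\chi^2(p,\nu)+\E_\nu[(e^t)^2]/(4\lambda)$. Apply this with $p=\mu_i(c)$ and $p=\pi_i^t(c)$, where $\mu_i\in\Pi_i(C)$:
\begin{align*}
J_i(\mu_i\times\pi^t_{-i})-J_i(\pi^t)&=\E_c\langle Q^t+e^t,\mu_i-\pi_i^t\rangle\\
&\le\E_c\big[\langle Q^t,\mu_i-\pi_i^t\rangle+\lambda\chi^2(\pi_i^t,\nu_i)\big]+C\lambda+\lambda/2 .
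\end{align*}
By Lemma~\ref{lem:actor}(b), the average over $t$ is at most $3C\lambda+3\lambda/4\le4C\lambda$.\qed

\section{Proof of Theorem~\ref{thm:mg}}\label{app:mg}

By \eqref{eq:goal} we may assume $\lambda<1$, so that $\kappa\le(\lambda/H)^{K+2}$. Put
\[
\epsilon=4\epsRP,\qquad B=2\Cs H/\lambda\ge1,\qquad\tau_{j,h}(c,z_j)=\TV\big(P^\star_{j,h}(\cdot|c,z_j),\hP_{j,h}(\cdot|c,z_j)\big).
\]
By Lemma~\ref{lem:est} in Appendix~\ref{app:aux}, with probability at least $1-\delta$, all the functions $r^\star_{j,h}-\hr_{j,h}$ and $\tau_{j,h}$ have mean square at most $\epsilon$ under the data distribution. We work on this event and fix $C\ge1$.

\paragraph{Change of measure.} For any local policy $\mu_j$ and context $c$, Assumption~\ref{ass:cov} gives
\begin{equation}\label{eq:cover}
1+\chi^2\big(d_h^{\mu_j}(\cdot|c),m_{j,h}(\cdot|c)\big)\le\Cs\sum_sd_h^{\mu_j}(s|c)\Big(1+\chi^2\big(\mu_{j,h}(c,s),\nu_{j,h}(c,s)\big)\Big).
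\end{equation}
If $\mu_j$ is an iterate $\pi_j^t$, the right side is at most $B$ for every $c$, by Lemma~\ref{lem:actor}(a). If $\mu_j\in\Pi_j(C)$, its mean over $c$ is at most $\Cs(1+C)\le CB$. In both cases, Cauchy--Schwarz gives, for any $g$,
\begin{equation}\label{eq:cs}
\E_{\mu_j}|g(c,z_{j,h})|\le\sqrt{CB\;\E_{c\sim\rho,\,z_j\sim m_{j,h}(\cdot|c)}[g^2]}.
\end{equation}

\paragraph{Telescoping.} Fix $i$ and $t$, and suppress these indices on rewards, kernels and critics. Let $d_h$ and $\hd_h$ be the laws of $z_{-i}$ at step $h$ given $c$, under $\pi^t_{-i}$, in the true and learned models. Put $\hV_h(c,s)=\langle\hQ_h(c,s,\cdot),\pi^t_{i,h}(c,s)\rangle\in[0,H]$ and $\hV_{H+1}=0$.

In the learned model, the other agents move independently of agent $i$. Started from $\hd_h$, they have law $\hd_{h+1}$ at the next step. Hence $\hQ_h=\E_{\hd_h}[\hr_h]+\hP_h\hV_{h+1}$, where $PV$ denotes the expectation of $V$ at the next state. The Bellman residual in the true model is thus the following function of $(c,z_i)$:
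\begin{align*}
e_h&:=\E_{d_h}[r_h^\star]+P_h^\star\hV_{h+1}-\hQ_h\\
&\phantom{:}=\underbrace{\E_{d_h}[r^\star_h-\hr_h]}_{\rm(I)}+\underbrace{\E_{d_h}[\hr_h]-\E_{\hd_h}[\hr_h]}_{\rm(II)}+\underbrace{(P^\star_h-\hP_h)\hV_{h+1}}_{\rm(III)}.
\end{align*}
For any local policy $\mu$ of agent $i$, the expected reward at step $h$ under $\mu\times\pi^t_{-i}$ is $\E_\mu[e_h+\hQ_h-\hV_{h+1}]$, with each function evaluated along the trajectory. Summing over $h$ gives
\begin{equation}\label{eq:tele}
J_i(\mu\times\pi^t_{-i})=\E_c[\hV_1]+\sum_{h=1}^H\E_\mu\big[\langle\hQ_h,\mu_h-\pi^t_{i,h}\rangle+e_h\big].
\end{equation}

\paragraph{Bounding the residual.} Let $\mu$ be $\pi^t_i$ or a member of $\Pi_i(C)$.

For (I), apply Lemma~\ref{lem:trunc} at each $(c,z_i)$, with $q=d_h$ and $p=\prod_{j\ne i}m_{j,h}(\cdot|c)$. Its hypothesis holds by \eqref{eq:cover}. So (I) has mean square at most $(NB)^{K-1}\epsilon$ under the data distribution, and \eqref{eq:cs} gives $\E_\mu|{\rm(I)}|\le\sqrt{CN^{K-1}B^K\epsilon}$.

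For (II), fix $c$ and couple the true and learned trajectories of each agent $j\ne i$. While they agree, use the same action and couple the next states maximally. They first separate at transition $h'$ with probability at most $\E_{\pi_j^t}[\tau_{j,h'}\mid c]$. As $\hr_h\in[0,1]$, a union bound and \eqref{eq:cs} give
\[
\E_\mu|{\rm(II)}|\le\sum_{j\ne i}\sum_{h'<h}\E_{\pi_j^t}[\tau_{j,h'}]\le(N-1)H\sqrt{CB\epsilon}.
\]
If $K=1$, then $\hr_h$ ignores $z_{-i}$ and (II) is zero. So for every $K$ we may replace $N-1$ by $N^{K-1}-1$.

For (III), we have $|{\rm(III)}|\le H\tau_{i,h}$, so \eqref{eq:cs} gives $\E_\mu|{\rm(III)}|\le H\sqrt{CB\epsilon}$. Adding the three bounds,
\begin{equation}\label{eq:res}
\E_\mu|e_h|\le2HN^{K-1}\sqrt{CB^K\epsilon}=2\lambda\sqrt{8C\kappa(H/\lambda)^{K+2}}\le6C\lambda.
\end{equation}

\paragraph{Combining the bounds.} Let $\mu_i\in\Pi_i(C)$. Subtract \eqref{eq:tele} for $\mu=\pi_i^t$ from \eqref{eq:tele} for $\mu=\mu_i$, and use \eqref{eq:res}:
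\[
J_i(\mu_i\times\pi^t_{-i})-J_i(\pi^t)\le\sum_{h=1}^H\E_{\mu_i}\langle\hQ^t_{i,h},\mu_{i,h}-\pi^t_{i,h}\rangle+12CH\lambda.
\]
Because the transitions are decoupled, $\E_{\mu_i}$ does not depend on $t$. We can therefore average over $t$ and apply Lemma~\ref{lem:actor}(b) at each $(h,c,s)$. The average is at most $H(2C\lambda+\lambda/4)+12CH\lambda\le15CH\lambda$. With \eqref{eq:goal}, this proves \eqref{eq:main}.

Finally, let $\lambda=(H^{3K}\kappa)^{1/(3K+2)}$. Either $\lambda\ge1$, or $\kappa=\lambda^2(\lambda/H)^{3K}\le(\lambda/H)^{K+2}$ because $3K\ge K+2$. So this choice is allowed, and substituting it into \eqref{eq:main} gives \eqref{eq:orig}.\qed

\section{Auxiliary Lemma}\label{app:aux}

The following guarantees for least squares and maximum likelihood are standard. We include the usual exponential moment proof (see, e.g., \citealp{tzhang}).

\begin{lemma}\label{lem:est}
Under Assumption~\ref{ass:real}, with probability at least $1-\delta$, both $\E[(r^\star_{i,h}-\hr_{i,h})^2]$ and $\E[\TV(P^\star_{i,h},\hP_{i,h})^2]$ are at most $4\epsRP$ for all $i,h$. The expectations are under the step-$h$ data distribution.
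\end{lemma}

\begin{proof}
Fix $i$, $h$ and a candidate model, and let $\ell$ be its loss on one sample minus the loss of the true model. The candidate is selected only if $\sum\ell\le0$. By Markov's inequality, this has probability at most $(\E e^{-\ell})^M$.

For a reward $r^\star+\Delta$, we have $\ell=\Delta^2-2\Delta\xi$, where $\xi$ is the reward noise. Given $(c,z)$, the noise is centered and lies in an interval of length one, so $\E[e^{u\xi}\mid c,z]\le e^{u^2/8}$ by Hoeffding's lemma. Hence $\E e^{-\ell}\le\E e^{-\Delta^2/2}\le1-\E[\Delta^2]/4$.

For a kernel $P$, take $\ell=\frac12\log(P^\star/P)$. Cauchy--Schwarz gives
\[
\E e^{-\ell}=\E\sum_{s'}\sqrt{\min(P,P^\star)\max(P,P^\star)}\le\E\sqrt{1-\TV(P,P^\star)^2}\le1-\tfrac12\E[\TV(P,P^\star)^2].
\]
In both cases, a candidate with mean square error above $4\epsRP$ is selected with probability at most $e^{-M\epsRP}=\delta/(NH|\mathcal R||\mathcal P|)$. Over all $i$ and $h$ there are at most $NH(|\mathcal R|+|\mathcal P|-2)\le NH|\mathcal R||\mathcal P|$ such candidates, and a union bound finishes the proof.
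\end{proof}

\end{document}
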